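# Removing the noise floor of robustly stable estimation with an adaptive arrival cost: zero entropy is necessary and sufficient for detectable systems on compact sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when a robustly stable estimator can recover the true state although the measurement noise never vanishes. We consider continuous detectable (i-IOSS) discrete-time systems on a compact set, with white sub-Gaussian measurement noise whose level has a known upper bound. We construct a windowed least-squares estimator whose arrival cost is learned from its past solutions. Its window grows, but as slowly as desired. It is robustly globally asymptotically stable and converges under vanishing disturbances. If only the process disturbance vanishes, its time-averaged mean-square error is zero whenever the nominal dynamics have zero topological entropy. If the entropy is positive, no estimator achieves this from all initial states, for any i.i.d. noise with finite variance and finite differential entropy. For exponentially detectable systems with Lipschitz output and small Gaussian noise of variance $\sigma^2$, the minimax error on nominal trajectories is of the order of $\sigma^2$ times the entropy. Finally, the time-discounted stability property used in the recent literature forces a positive error whenever bounded i.i.d. noise can mask the difference between two separated trajectories.

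## 1 Introduction

A state estimator has two tasks. It must tolerate disturbances about which little is known, and it must average out sensor noise. The stability theory of moving horizon estimation (MHE) has concentrated on the first.

After the results for observable systems [3], robust global asymptotic stability (RGAS) under bounded disturbances was studied for detectable systems in [4, 5]. The notion was later strengthened so that past disturbances are discounted in time [6]. In that form it holds for full information estimation under detectability alone, and for MHE under exponential detectability [7–9]. Performance relative to an infinite-horizon least-squares benchmark is studied in [10]. These stability estimates treat zero-mean noise as an adversary. When the noise persists, they only confine the error to a neighbourhood of the origin.

Deniz, Murillo, Sanchez, Genzelis and Giovanini [1] study the adaptive arrival cost of [2], which is updated by exponentially averaging past estimates. They address RGAS in the undiscounted sense, together with convergence under vanishing disturbances. Their simulations suggest more: the arrival weight grows, and short windows give accurate estimates under noise that does not vanish. This raises the question of how much noise an adaptive arrival cost can remove without giving up robust stability.

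This paper answers that question for detectable systems on compact sets, with white sub-Gaussian noise of known maximal level. The measure of accuracy is the time-averaged mean-square error, which we call the noise floor.

- One estimator has both properties considered in [1], and its floor is controlled by the entropy of the actual trajectory and the size of the process disturbance (Theorem 1).
- Positive entropy forces a floor for every estimator, under i.i.d. noise with finite variance and finite differential entropy (Theorem 2). Zero topological entropy is therefore necessary and sufficient for removing the floor (Corollary 1).
- Under exponential detectability, a Lipschitz output and Gaussian noise, the same estimator has the optimal small-noise order of error. With stationary ergodic, additive, white process noise, it is within a constant factor of the optimal filter, without knowing the statistics of that noise (Corollary 2).
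- Time-discounted RGAS is incompatible with a zero floor when bounded i.i.d. noise can mask the difference between two separated trajectories (Theorem 3). The weaker guarantees considered in [1] thus permit an accuracy that their successor excludes.

Entropy has appeared in related questions. Furstenberg [11] connected zero entropy with the perfect filtering of stationary signals. Lalley and Nobel [12] gave positive and negative results on denoising orbits. The closest work is that of McGoff and Nobel [13], who showed that batch least-squares fits of zero-entropy models are asymptotically insensitive to noise. Entropy also determines the capacity needed when an encoder transmits the state [14]. Universal predictors for noisy sequences are given in [15], and the link between causal error and information goes back to [16]. These works do not address robust stability under arbitrary disturbances.

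We borrow two tools: the Soft-Bayes update [17], and an exponential-moment argument for tempered posteriors [18]. The forms needed here are proved below.

Section 2 gives the setting and the estimator. Section 3 contains the results and their proofs. Section 4 discusses three examples, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. Boldface denotes sequences, and $\|\boldsymbol w\|_{[a,b]}=\max_{a\le j\le b}|w_j|$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The upper time average of a sequence is
$$\operatorname{Av}a_k=\limsup_{K\to\infty}\frac1K\sum_{k<K}a_k .$$
For a probability vector $p$, put $p[F]=\sum_\xi p(\xi)F(\xi)$. Relative entropy, mutual information and Shannon or differential entropy are denoted by $\mathrm{KL}$, $I$ and $\mathsf S$ [19]. Logarithms are natural.

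### 2.2 Problem statement

Consider the system
$$x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,\tag{1}$$
where $f$ and $h$ are continuous. A *solution* satisfies $x_k\in\mathcal X\subset\mathbb R^n$ and $w_k\in\mathcal W$, where both sets are compact and $0\in\mathcal W$. It is *nominal* if $\boldsymbol w=0$. We set $\bar w^2=\operatorname{Av}|w_k|^2$.

Let $D$ bound the diameters of $\mathcal X$, $\mathcal W$ and $h(\mathcal X)$. Let $\gamma_h\in\mathcal K$ be a modulus of continuity of $h$ on $\operatorname{conv}\mathcal X$. An *estimator* computes $\hat x_k$ as a Borel function of $y_0,\dots,y_{k-1}$ and a fixed prior $\bar x_0\in\mathcal X$.

**Assumption 1 (i-IOSS).** There are $\beta_0\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two solutions on $[0,k]$ satisfy
$$|x_k-x_k'|\le\beta_0(|x_0-x_0'|,k)\vee\max_{j<k}\gamma(s_j),\qquad s_j=|w_j-w_j'|\vee|h(x_j)-h(x_j')|.$$

As in [6], this has a discounted form. Suppose $e=|x_k-x_k'|>\beta_0(|x_0-x_0'|,k)$, and let $j$ be the last index with $\gamma(s_j)\ge e$. Assumption 1, applied from time $j+1$, gives $e\le\beta_0(D,k-1-j)$. Hence, with $\beta(s,t)=\beta_0(s,t)\vee\sqrt{\gamma(s)\beta_0(D,t)}$,
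$$|x_k-x_k'|\le\beta(|x_0-x_0'|,k)\vee\max_{j<k}\beta(s_j,k-1-j).\tag{2}$$

After replacing $\beta(s,t)$ by $\beta(2s,t)$, there is an estimator $\tilde x_k\in\mathcal X$ such that, for all solutions and all sequences $\boldsymbol v$,
$$|x_k-\tilde x_k|\le\beta(|x_0-\bar x_0|,k)\vee\max_{j<k}\beta(|w_j|\vee|v_j|,k-1-j).\tag{3}$$
To obtain it, minimize the right-hand side of (3) over the solutions and residuals that reproduce the data, and apply (2); this is [7, Theorem 11]. We call (3) *time-discounted RGAS*.

Fix any *base estimator* $\tilde x$ such that (2) and (3) hold with a common $\beta$. The *exponential case* means $\beta(s,t)=\kappa s\lambda^t$ with $0<\lambda<1$. For exponentially detectable systems, the base estimator may be an MHE with a sufficiently long fixed horizon [7].

**Definition 1 (as in [1]).** An estimator is *RGAS* if there are $\Phi\in\mathcal{KL}$ and $\pi_w,\pi_v\in\mathcal K$ such that, for all solutions, priors and sequences $\boldsymbol v$,
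$$|x_k-\hat x_k|\le\Phi(|x_0-\bar x_0|,k)+\pi_w(\|\boldsymbol w\|_{[0,k-1]})+\pi_v(\|\boldsymbol v\|_{[0,k-1]}).$$
It is *convergent* if $w_k\to0$ and $v_k\to0$ imply $x_k-\hat x_k\to0$.

**Definition 2.** Let $\mathcal F_k$ be generated by $v_0,\dots,v_{k-1}$. The noise belongs to $\mathcal N(\sigma)$ if
$$\mathbb E[e^{\langle a,v_k\rangle}\mid\mathcal F_k]\le e^{\sigma^2|a|^2/2}\quad\text{for all }a\text{ and }k.$$
The *noise floor* on a fixed solution is $\mathcal E=\operatorname{Av}\mathbb E|x_k-\hat x_k|^2$.

Such noise has zero conditional mean. The class contains all martingale differences bounded by $\sigma$, and independent centred Gaussian noise with time-varying covariance at most $\sigma^2I$. The identity $\mathcal E=0$ means that the mean-square error tends to zero outside a set of times of density zero.

Let $\mathcal X^0$ be the compact set of initial states of nominal solutions, assumed nonempty. Let $H_{\rm top}$ be the topological entropy of $f(\cdot,0)$ on $\mathcal X^0$, and $H_\mu$ the entropy of an invariant probability measure $\mu$. The variational principle states that $H_{\rm top}=\sup_\mu H_\mu$ [20].

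We also use an entropy of a single trajectory, modelled on Katok's formula [21]. Given $\varepsilon>0$ and a finite set $\mathcal C\subset\mathcal X^l$, call a time $s$ *bad* if no $c\in\mathcal C$ satisfies $\max_{j<l}|x_{s+j}-c_j|\le\varepsilon$. Define
$$H_\varepsilon(\boldsymbol x)=\inf\Big\{\tfrac1l\log(1+|\mathcal C|):\text{the bad times have upper density at most }\varepsilon\Big\},$$
and let $H(\boldsymbol x)=\lim_{\varepsilon\downarrow0}H_\varepsilon(\boldsymbol x)$. The limit exists by monotonicity.

**Lemma 1.**

(a) For every $\varepsilon>0$ there is $\delta>0$ such that $\bar w\le\delta$ implies $H_\varepsilon(\boldsymbol x)\le H_{\rm top}+\varepsilon$. In particular, $H(\boldsymbol x)\le H_{\rm top}$ when $\bar w=0$.

(b) If $\mu$ is ergodic, then $H(\boldsymbol x)\le H_\mu$ for $\mu$-almost every nominal solution.

**Proof.** (a) By the definition of $H_{\rm top}$, there are $l$ and $\mathcal C$ with $\log(1+|\mathcal C|)\le l(H_{\rm top}+\varepsilon)$ such that every nominal solution is, for its first $l$ steps, within $\varepsilon/2$ of a member of $\mathcal C$.

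There are $l'$ and $\delta'>0$ such that $s$ is not bad whenever $\|\boldsymbol w\|_{[s,s+l'-1]}\le\delta'$. Otherwise a diagonal limit of counterexamples would be a nominal solution at distance at least $\varepsilon$ from $\mathcal C$. The bad times therefore have upper density at most $l'\bar w^2/\delta'^2$.

(b) Take a finite partition with cells of diameter at most $\varepsilon$. By the Shannon–McMillan theorem, for large $l$ at most $e^{l(H_\mu+\varepsilon)}$ itineraries of length $l$ cover measure $1-\varepsilon$. Put one orbit segment for each of them in $\mathcal C$, apply the ergodic theorem, and let $\varepsilon\to0$ along a sequence. $\square$

Our second benchmark is the best predictor with a finite window. With $y_k'=h(x_k)+v_k'$ and $v_k'$ i.i.d. $N(0,\sigma^2I)$, put
$$P_\sigma(\boldsymbol x)=\inf_{l,\varphi}\operatorname{Av}\mathbb E\,|h(x_k)-\varphi(y'_{k-l},\dots,y'_{k-1})|^2 .$$
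The Borel map $\varphi$ may be chosen with knowledge of $\boldsymbol x$. By projection, we may assume that it takes values in $\operatorname{conv}h(\mathcal X)$.

### 2.3 The estimator

Set $\theta=4\sigma^2$. Time is divided into phases $T=1,2,\dots$, and phase $T$ consists of $B_T$ consecutive windows of length $T$.

Let $\Xi_T$ be a finite set of solution segments $\xi=(\xi_0,\dots,\xi_T;\omega_0,\dots,\omega_{T-1})$. We require every solution segment of that length to be within $1/T$ of a member of $\Xi_T$, at each time, in both state and disturbance. Put
$$M_T=|\Xi_T|,\qquad \eta_T=\frac1{TM_T},\qquad R_T=T+(T+1)M_T\log M_T,$$
and choose any integers $B_T\ge TR_{T+1}$. Large $B_T$ make the window grow as slowly as desired.

A window starting at time $s$ has an arrival cost $\Gamma=-\theta\log p_0$, where $p_0$ is a probability vector on $\Xi_T$. The usual least-squares cost is
$$J_t(\xi)=\Gamma(\xi)+\sum_{j<t}\big(|\omega_j|^2+|y_{s+j}-h(\xi_j)|^2\big).$$
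We replace its minimizer by a weighted mean:
$$p_t(\xi)\propto e^{-J_t(\xi)/\theta}\quad(0\le t\le T),\qquad x^\star_{s+t}=p_t[\xi_t]\quad(0\le t<T).\tag{4}$$
At the start of a phase, $p_0$ is uniform. After each window it is updated by exponential averaging:
$$p_0^{\rm new}=\frac{p_0+\eta_Tp_T}{1+\eta_T}.\tag{5}$$
The rule in [1, 2] averages second moments of past estimates. Rule (5) averages their whole distribution.

A residual feedback provides robustness. The base estimator is fed with the projection of $y_k$ onto $\operatorname{conv}h(\mathcal X)$. Thus (3) holds with $|v_j|$ replaced by $\min\{|v_j|,D\}$. Using the unprojected measurement, define
$$u_k=y_k-h(\tilde x_k),\qquad r_0=0,\qquad r_{k+1}=\frac{k}{k+1}r_k\vee|u_k|.\tag{6}$$
The final estimate is
$$\hat x_k=\operatorname{argmin}\{|x-x_k^\star|:\ |x-\tilde x_k|\le\beta(4r_k,0)\}.\tag{7}$$
The estimator uses the model, $\beta$ and $\sigma$. It uses no entropy and no statistics of $\boldsymbol w$.

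## 3 Robust stability and convergence under persistent measurement noise

**Theorem 1.** Under Assumption 1, the estimator (4)–(7) has the following properties.

(i) It is RGAS and convergent.

(ii) There is $\chi\in\mathcal K$, depending only on $\beta$ and $D$, such that for every solution and every noise in $\mathcal N(\sigma)$,
$$\mathcal E\le\chi\big(4\min\{\sigma^2H(\boldsymbol x),P_\sigma(\boldsymbol x)\}+2\bar w^2\big).\tag{8}$$
In the exponential case one may take $\chi(s)=8\kappa^2s/(1-\lambda^2)$.

(iii) If $H_{\rm top}=0$, there is $\pi\in\mathcal K$ such that $\mathcal E\le\pi(\bar w)$ for every solution and every noise in $\mathcal N(\sigma)$.

In (iii), the measurement noise contributes no separate term to the bound.

**Proof.**

*Step 1: robust stability.* From (6) and (7),
$$r_k=\max_{j<k}\frac{j+1}{k}|u_j|,\qquad |x_k-\hat x_k|\le|x_k-\tilde x_k|+\beta(4r_k,0).$$
Let $e_0=|x_0-\bar x_0|$, let $d=\|\boldsymbol w\|_{[0,k-1]}\vee\|\boldsymbol v\|_{[0,k-1]}$, and put $\phi=\gamma_h\circ\beta$. By (3), $|u_j|\le d+\phi(d,0)+\phi(e_0,j)$ for $j<k$. Splitting the maximum at $j=\sqrt k$ gives
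$$r_k\le d+\phi(d,0)+\min\{1,2k^{-1/2}\}\,\phi(e_0,0)+\phi(e_0,\lfloor\sqrt k\rfloor).$$
The last two terms form a $\mathcal{KL}$ function of $(e_0,k)$. RGAS follows from (3) and the inequality $\beta(a+b,0)\le\beta(2a,0)+\beta(2b,0)$.

If both disturbances vanish, then $x_k-\tilde x_k\to0$ by (3). Hence $u_k\to0$ and $r_k\to0$. This proves (i).

From now on, fix a solution and a noise in $\mathcal N(\sigma)$.

*Step 2: the cost of the projection.* Let $\delta_k$ be the distance from $x_k$ to the ball in (7). Projection is nonexpansive, so
$$|x_k-\hat x_k|^2\le2|x_k-x_k^\star|^2+2\delta_k^2.\tag{9}$$
Put $\bar u_k=h(x_k)-h(\tilde x_k)=\mathbb E[u_k\mid\mathcal F_k]$ and
$$\zeta_k=(|u_k|-r_k)^++(|\bar u_k|-r_k)^+.$$
Then $|v_k|=|u_k-\bar u_k|\le2r_k+\zeta_k$. Since $r_k$ is $\mathcal F_k$-measurable, Jensen's inequality and (6) give
$$\mathbb E\zeta_k\le2\,\mathbb E(|u_k|-r_k)^+\le2\,\mathbb E\Big(r_{k+1}-r_k+\frac{r_k}{k+1}\Big).\tag{10}$$
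Also $r_k^2\le\sum_{j<k}|u_j|^2$, so $\mathbb Er_k=O(\sqrt k)$. Summing (10) gives $\sum_{k<K}\mathbb E\zeta_k=O(\sqrt K)$. Thus $z_k=\min\{4\zeta_k,D\}$ satisfies $\operatorname{Av}\mathbb Ez_k^2=0$.

Fix $L$, and let $k\ge3L$ and $k-L\le j<k$. Since $kr_k$ is nondecreasing, $r_j\le\frac32r_k$. It follows that $\min\{|v_j|,D\}\le4r_k\vee z_j$. In (3), the terms containing $4r_k$ are at most the radius of the ball, and the terms older than $L$ are at most $\beta(D,L)$. Therefore
$$\delta_k\le\beta(D,L)\vee\max_{k-L\le j<k}\beta(|w_j|\vee z_j,k-1-j).\tag{11}$$

*Step 3: recent fitting errors.* In a window starting at $s$, define functions of $\xi$ by
$$d_j=h(\xi_j)-h(x_{s+j}),\qquad c_j=|\omega_j|^2+|d_j|^2,\qquad \Delta_j=c_j-2\langle v_{s+j},d_j\rangle .$$
The stage cost equals $\Delta_j+|v_{s+j}|^2$. Hence $p_t=p_0e^{-\sum_{j<t}\Delta_j/\theta}/Z_t$, where $Z_t$ is the normalizing constant. Put $g_t=-\theta\,\mathbb E\log Z_t$, so that $g_0=0$.

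For $a\le t$, let $C=\sum_{j=a}^{t-1}c_j$. Jensen's inequality gives
$$\frac{p_t[C]}{2\theta}\le\log p_t[e^{C/2\theta}]=\log p_a\Big[\prod_{j=a}^{t-1}e^{-c_j/2\theta+2\langle v_{s+j},d_j\rangle/\theta}\Big]+\log Z_a-\log Z_t .$$
Because $\theta=4\sigma^2$, each factor has conditional expectation at most $e^{(|d_j|^2-c_j)/2\theta}\le1$. The vector $p_a$ is $\mathcal F_{s+a}$-measurable. So the first logarithm on the right has nonpositive expectation, and
$$\mathbb Ep_t[C]\le2(g_t-g_a).$$
In particular, $g_t$ is nondecreasing. Take $a=(t-l)^+$, write $C_{t,l}$ for the corresponding $C$, and sum over $t$. Each increment of $g$ is counted at most $l$ times, so
$$\sum_{t<T}\mathbb Ep_t[C_{t,l}]\le2l\,g_T.\tag{12}$$

Let $G$ be the upper limit, as $K\to\infty$, of $1/K$ times the sum of $g_T$ over the windows completed by time $K$. If $K$ lies in phase $T$, then $K\ge\sum_{S<T}SB_S$, and hence
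$$\sum_{S\le T}R_S\le R_1+\sum_{S<T}B_S/S=o(K).\tag{13}$$
The number of windows is also $o(K)$. Thus the unfinished window, and any error of size $o(T)$ per window, can be ignored in time averages.

*Step 4: the floor in terms of $G$.* By convexity, $|x^\star_{s+t}-x_{s+t}|^2\le p_t[|\xi_t-x_{s+t}|^2]$. We apply (2) to $\xi$ and the true solution, using
$$|w_{s+j}-\omega_j|^2+|d_j|^2\le2|w_{s+j}|^2+2c_j .$$

Given $\tau>0$, choose $L$ and $a>0$ with $\beta(D,L)\le\tau$ and $\beta(a,0)\le\tau$. For $t\ge L$, inequality (2) over the last $L$ steps implies
$$|\xi_t-x_{s+t}|^2\le\tau^2+\frac{D^2}{a^2}\sum_{j=t-L}^{t-1}\big(2|w_{s+j}|^2+2c_j\big).$$
Indeed, the left side is at most $\tau^2$ if the sum is at most $a^2$, and it is always at most $D^2$. In the same way, (11) gives
$$\delta_k^2\le\tau^2+\frac{D^2}{a^2}\sum_{j=k-L}^{k-1}(|w_j|^2+z_j^2).$$
Combining these bounds with (9) and (12) yields
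$$\mathcal E\le4\tau^2+\frac{8LD^2}{a^2}(G+\bar w^2).$$
The infimum over $\tau$ is a concave nondecreasing function of $G+\bar w^2$ that tends to zero at the origin. Bounding it by some $\chi\in\mathcal K$, we obtain
$$\mathcal E\le\chi(G+\bar w^2).\tag{14}$$

In the exponential case, use the identity
$$\sum_{j<t}\lambda^{2(t-1-j)}c_j=(1-\lambda^2)\sum_{l\ge1}\lambda^{2(l-1)}C_{t,l}.$$
With (2) and (12), it gives $\operatorname{Av}\mathbb E|x_k^\star-x_k|^2\le\kappa^2(4G+2\bar w^2)/(1-\lambda^2)$. Letting $L\to\infty$ after averaging the square of (11) gives $\operatorname{Av}\mathbb E\delta_k^2\le\kappa^2\bar w^2/(1-\lambda^2)$. By (9), inequality (14) holds with the stated linear $\chi$.

*Step 5: what the arrival cost learns.* Consider the first $B$ windows of phase $T$, indexed by $b$, and write $\eta=\eta_T$ and $M=M_T$. Put
$$\Lambda_b=e^{-\sum_{j<T}\Delta_j^{(b)}/\theta},\qquad a_b=\Lambda_b/p_0^{(b)}[\Lambda_b].$$
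Rule (5) multiplies $p_0(\xi)$ by $(1+\eta a_b(\xi))/(1+\eta)$. This weight starts at $1/M$ and never exceeds one. Hence, for every $\xi$,
$$\sum_{b\le B}\log(1+\eta a_b(\xi))\le\log M+B\eta.\tag{15}$$

Let $A_b=1+\eta\max_\xi a_b(\xi)$. The inequalities $\log t\le t-1$ and $\log(1+t)\ge t/(1+t)$ give, for every probability vector $q$,
$$\log q[a_b]\le\frac{q[a_b]}{A_b}-1+\log A_b\le\frac1\eta q[\log(1+\eta a_b)]-1+\sum_\xi\log(1+\eta a_b(\xi)).$$
Summing and using (15),
$$\sum_{b\le B}\log q[a_b]\le(\eta^{-1}+M)\log M+BM\eta\le R_T+B .$$

For every probability vector $\nu$, Jensen's inequality gives $-\log q[\Lambda_b]\le\mathrm{KL}(\nu\|q)-\nu[\log\Lambda_b]$. The noise terms in $\log\Lambda_b$ have mean zero. Thus, for any $q,\nu_1,\dots,\nu_B$ that do not depend on the noise,
$$\sum_{b\le B}g_T^{(b)}\le\sum_{b\le B}\Big(\theta\,\mathrm{KL}(\nu_b\|q)+\nu_b\Big[\sum_{j<T}c_j^{(b)}\Big]\Big)+\theta(R_T+B).\tag{16}$$
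These vectors may depend on the true solution and on $B$. By (13), the last term does not contribute to $G$.

*Step 6: the entropy bound.* Fix $\varepsilon$ and a pair $(l,\mathcal C)$ admissible in the definition of $H_\varepsilon(\boldsymbol x)$. Let $n_b$ be the number of bad times in window $b$.

Cut this window into consecutive pieces of length $l$, leaving fewer than $2l$ times at its ends. One of the $l$ possible offsets has at most $n_b/l$ pieces that start at a bad time. Record this offset. For each piece, also record either an $\varepsilon$-close member of $\mathcal C$ or the symbol "bad". There are at most $l(1+|\mathcal C|)^{T/l}$ possible records. Two windows with the same record have states within $2\varepsilon$ of each other at all but $n_b+2l$ times.

For each record occurring among the $B$ windows, select the window with that record and the least $\sum|w_j|^2$. Take a member of $\Xi_T$ within $1/T$ of it. Let $q$ be uniform on the members so obtained, and let $\nu_b$ be concentrated on the one assigned to the record of $b$. Then
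$$\mathrm{KL}(\nu_b\|q)\le\log l+\frac Tl\log(1+|\mathcal C|),$$
$$\nu_b\Big[\sum_jc_j^{(b)}\Big]\le\sum_{k\in\text{window }b}|w_k|^2+T\gamma_h(2\varepsilon)^2+D^2(n_b+2l)+o(T).$$
Insert these in (16), sum over the phases, and take the infimum over $(l,\mathcal C)$. This gives
$$G\le4\sigma^2H_\varepsilon(\boldsymbol x)+\bar w^2+\gamma_h(2\varepsilon)^2+D^2\varepsilon.\tag{17}$$
Letting $\varepsilon\to0$ yields $G\le4\sigma^2H(\boldsymbol x)+\bar w^2$.

If $H_{\rm top}=0$, then (14), (17) and Lemma 1(a) show that $\mathcal E\to0$ as $\bar w\to0$, uniformly over solutions and noises. Since $\mathcal E\le D^2$ always, (iii) follows.

*Step 7: comparison with any predictor.* Fix $l$ and $\varphi$ as in the definition of $P_\sigma$, and consider the following auxiliary experiment. Draw $b$ uniformly from the $B$ windows. Let $h_j(b)$, $j<T$, be its noise-free outputs, and let $Y_j=h_j(b)+v_j'$ with independent $N(0,\sigma^2I)$ noise. Draw $b'$ from the conditional law of $b$ given $Y$, independently of $b$ given $Y$.

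Let $\xi^{b'}\in\Xi_T$ be within $1/T$ of window $b'$. Take $\nu_b$ to be the law of $\xi^{b'}$ given $b$, and $q$ its unconditional law. For $j\ge l$, let $\varphi_j$ be the prediction from $Y_{j-l},\dots,Y_{j-1}$. For $j<l$, let $\varphi_j$ be a fixed point of $h(\mathcal X)$. Put $Q=\sum_{j<T}\mathbb E|h_j(b)-\varphi_j|^2$.

Data processing and the chain rule give
$$\frac1B\sum_b\mathrm{KL}(\nu_b\|q)\le I(b;Y)\le\sum_j\mathbb E\,\mathrm{KL}\big(N(h_j(b),\sigma^2I)\,\|\,N(\varphi_j,\sigma^2I)\big)=\frac{Q}{2\sigma^2}.$$
Given $Y$, the indices $b$ and $b'$ are independent and identically distributed. Therefore
$$\sum_j\mathbb E|h_j(b)-h_j(b')|^2=2\sum_j\mathbb E\big|h_j(b)-\mathbb E[h_j(b)\mid Y]\big|^2\le2Q .$$
Finally, $b'$ is uniform. The first sum on the right of (16) is thus at most $4BQ+\sum|w_k|^2+B\,o(T)$, where $k$ ranges over the $B$ windows.

The first $l$ times of a window contribute at most $lD^2$ to $Q$. Summing over phases and taking the infimum over $(l,\varphi)$ gives $G\le4P_\sigma(\boldsymbol x)+\bar w^2$. With (14) and Step 6, this proves (ii). $\square$

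The next result shows that the entropy term cannot be removed. It needs neither detectability nor stability.

**Theorem 2.** Let $\mu$ be an invariant probability measure on $\mathcal X^0$, and let $0<H'<H_\mu$. Write $\mathcal E(x_0)$ for the floor of an arbitrary estimator on the nominal solution starting at $x_0$.

(i) If the noise is i.i.d. with finite variance and finite differential entropy, then $\int\mathcal E\,d\mu>0$.

(ii) Suppose $h$ is $L_h$-Lipschitz on $\operatorname{conv}\mathcal X$. There is $e_*>0$, independent of the estimator and of $\sigma$, such that under i.i.d. $N(0,\sigma^2I)$ noise,
$$\int\mathcal E\,d\mu\ge\min\{e_*,\,2\sigma^2H'/L_h^2\}.$$

**Proof.** Projecting the estimates onto $\operatorname{conv}\mathcal X$ does not increase their error, so assume that they lie there. Draw $x_0$ from $\mu$, independently of the noise. Put $Y=(y_0,\dots,y_{K-1})$, $U_k=h(x_k)-h(\hat x_k)$, and
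$$e_K=\frac1K\sum_{k<K}\mathbb E|x_k-\hat x_k|^2,\qquad o_K=\frac1K\sum_{k<K}\mathbb E|U_k|^2 .$$

*Accurate estimates require information.* Choose a finite partition $\mathcal P$ whose entropy rate $H_\mu(\mathcal P)$ exceeds $H'$, and let $A_k$ be the cell containing $x_k$. For $\tau>0$, choose compact subsets of the cells with total measure at least $1-\tau$. Their mutual distances exceed $2\rho$ for some $\rho>0$.

Guess $A_k$ by taking the compact subset nearest to $\hat x_k$. The average error probability is at most $\tau+e_K/\rho^2$. By Fano's inequality and concavity, we can choose $\tau$ and then $e_*$ so that $e_K\le e_*$ implies
$$\mathsf S(A_0,\dots,A_{K-1}\mid Y)\le K(H_\mu(\mathcal P)-H').$$
Since $\mathsf S(A_0,\dots,A_{K-1})\ge KH_\mu(\mathcal P)$, we obtain
$$e_K\le e_*\quad\Longrightarrow\quad I(x_0;Y)\ge KH'.\tag{18}$$

*Accurate estimates limit information.* Let $\psi(z)$ be the supremum of $\mathsf S(v_0+U)-\mathsf S(v_0)$ over all $U$ independent of $v_0$ with $\mathbb E|U|^2\le z$. The variable $U_k$ is independent of $v_k$. By the chain rule and concavity of entropy,
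$$I(x_0;Y)=\sum_{k<K}\big(\mathsf S(y_k\mid y_0,\dots,y_{k-1})-\mathsf S(v_0)\big)\le\sum_{k<K}\big(\mathsf S(v_k+U_k)-\mathsf S(v_0)\big)\le K\psi(o_K).\tag{19}$$

We have $\psi(z)\to0$ as $z\to0$. Indeed, up to a constant, $\mathsf S(V)$ equals $\frac12\mathbb E|V|^2$ minus the relative entropy of $V$ with respect to a standard Gaussian. Relative entropy is lower semicontinuous under weak convergence, and the second moments converge. For Gaussian noise, the maximum-entropy inequality gives $\psi(z)\le z/(2\sigma^2)$.

By (18) and (19), for every $K$ either $e_K>e_*$ or $\psi(o_K)\ge H'$. Since $h$ is uniformly continuous and bounded on $\operatorname{conv}\mathcal X$, small $e_K$ forces small $o_K$. Thus $\inf_Ke_K>0$. In case (ii), $o_K\le L_h^2e_K$ gives the stated lower bound for every $e_K$. Fatou's lemma for bounded functions gives $\int\mathcal E\,d\mu\ge\limsup_K e_K$. $\square$

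**Corollary 1.** Under Assumption 1, the following are equivalent.

(a) $H_{\rm top}=0$.

(b) For every $\sigma>0$ there is an RGAS and convergent estimator with $\mathcal E=0$ for all solutions with $\bar w=0$ and all noises in $\mathcal N(\sigma)$.

(c) For some i.i.d. noise with finite variance and finite differential entropy, some estimator has $\mathcal E=0$ on all nominal solutions.

**Proof.** Theorem 1 gives (a)⇒(b). Gaussian noise gives (b)⇒(c). Theorem 2 and the variational principle give (c)⇒(a). $\square$

**Corollary 2.** Consider the exponential case, with $h$ being $L_h$-Lipschitz on $\operatorname{conv}\mathcal X$ and i.i.d. $N(0,\sigma^2I)$ noise. Put $C_0=8\kappa^2/(1-\lambda^2)$.

(a) Let $\mathcal E^*(\sigma)$ be the infimum over estimators of the worst floor over nominal solutions. Then
$$\liminf_{\sigma\to0}\frac{\mathcal E^*(\sigma)}{\sigma^2}\ge\frac{2H_{\rm top}}{L_h^2},\qquad \mathcal E^*(\sigma)\le4C_0\sigma^2H_{\rm top}\quad\text{for all }\sigma.$$
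The estimator (4)–(7) satisfies the upper bound.

(b) Let $(\boldsymbol x,\boldsymbol w)$ be a stationary ergodic random solution, independent of the noise. Let $\mathcal E_{\rm opt}=\lim_k\mathbb E|x_k-\mathbb E[x_k\mid y_0,\dots,y_{k-1}]|^2$ be the error of the optimal filter in prediction form. For almost every realization of the solution, (4)–(7) satisfies
$$\mathcal E\le C_0\big(4L_h^2\mathcal E_{\rm opt}+2\,\mathbb E|w_0|^2\big).$$
If also $f(x,w)=f(x,0)+w$ and $\mathbb E[w_k\mid x_0,w_0,\dots,w_{k-1}]=0$, then $\mathcal E\le C_0(4L_h^2+2)\,\mathcal E_{\rm opt}$.

**Proof.** Part (a) combines Theorems 1 and 2, Lemma 1(a) and the variational principle.

For (b), take $\varphi=h(\mathbb E[x_l\mid y_0,\dots,y_{l-1}])$ in the definition of $P_\sigma$. Apply the ergodic theorem and let $l\to\infty$. This gives $P_\sigma(\boldsymbol x)\le L_h^2\mathcal E_{\rm opt}$ and $\bar w^2=\mathbb E|w_0|^2$ almost surely, so (8) applies. In the additive case, $w_k$ is orthogonal to every function of $x_k,y_0,\dots,y_k$. Hence $\mathcal E_{\rm opt}\ge\mathbb E|w_0|^2$. $\square$

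RGAS in Corollary 1 cannot be replaced by time-discounted RGAS. The reason is the conflict between detection delay and false alarms, familiar from change detection [22].

**Theorem 3.** Let the noise be i.i.d. with compact support $\mathcal V$. Suppose two nominal solutions satisfy, for some $a>0$ and all $k$,
$$|x_k-x_k'|\ge a,\qquad h(x_k')-h(x_k)\in\mathcal V .$$
Then every estimator that satisfies a bound of the form (3) has $\mathcal E>0$ on $\boldsymbol x$.

**Proof.** Let $\beta'$ be the $\mathcal{KL}$ function in the bound. The data generated by $\boldsymbol x$ are also generated by $\boldsymbol x'$ with the noise $v_k'=v_k+h(x_k)-h(x_k')$, and $|v'_k|\le\operatorname{diam}\mathcal V$.

Choose $L$ and $\tau>0$ with $\beta'(D\vee\operatorname{diam}\mathcal V,L)\le a/2$ and $\beta'(\tau,0)\le a/2$. By compactness of the support,
$$p_*=\inf_{z\in\mathcal V}\Pr(|v_0-z|\le\tau)>0.$$
For $k\ge L$, with probability at least $p_*^L$ we have $|v_j'|\le\tau$ for all $k-L\le j<k$. On this event, the bound applied to $\boldsymbol x'$ gives $|\hat x_k-x_k'|\le a/2$. Hence $\mathcal E\ge p_*^La^2/4$. $\square$

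The stronger stability property can nevertheless be kept at an arbitrarily small price, and with fixed storage. Define the *frozen estimator* by remaining in one phase $T\ge2$ forever and replacing $k/(k+1)$ in (6) by $\alpha=1-1/T$. Apart from the base estimator, it stores $O(M_T)$ varying numbers.

**Corollary 3.** Under Assumption 1, the frozen estimator satisfies a bound of the form (3). If $H_{\rm top}<\infty$, then for every $\tau>0$ and all sufficiently large $T$,
$$\mathcal E\le\chi(4\sigma^2H_{\rm top})+\tau$$
for all solutions with $\bar w=0$ and all noises in $\mathcal N(\sigma)$.

**Proof.** Now $r_k=\max_{j<k}\alpha^{k-1-j}|u_j|$, with $|u_j|\le|v_j|+\gamma_h(|x_j-\tilde x_j|)$. Substitute (3), and use
$$\max_{a+b=t}\alpha^a\phi(s,b)\le\alpha^{t/2}\phi(s,0)\vee\phi(s,\lfloor t/2\rfloor),$$
where $\phi$ is as in Step 1. The right side is a $\mathcal{KL}$ function, which proves the first claim.

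For the second, fix $L$ in Step 4, and fix $\varepsilon$ and the pair $(l,\mathcal C)$ from Lemma 1(a). None of these depends on the solution.

In Step 2 we now have $\mathbb Er_k\le(\sum_j\alpha^{2(k-1-j)}\mathbb E|u_j|^2)^{1/2}=O(\sqrt T)$. Therefore $\operatorname{Av}\mathbb E\zeta_k\le2(1-\alpha)\sup_k\mathbb Er_k=O(T^{-1/2})$. The inequality $r_j\le\frac32r_k$ holds once $\alpha^{-L}\le\frac32$.

In Steps 3–6, the term $R_T$ occurs only once. The other discarded terms are $o(T)$ per window, uniformly in the solution and the noise. Hence the bounds of Step 4 and (17) hold up to a uniform error that tends to zero as $T\to\infty$. Choose the accuracy in Step 4 and $\varepsilon$ first, and then $T$. $\square$

## 4 Examples

### 4.1 Example 1

The gas-phase reaction $2A\to B$ used in [1, 5] has the exact sampled model
$$a^+=\frac{a}{1+\rho a},\qquad b^+=b+\frac{a-a^+}{2},\qquad y=a+b+v,$$
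with $\rho>0$. Add process disturbances to both states, and take $\mathcal X=\{a,b\ge0,\ a+2b\le c\}$.

Differences of solutions satisfy
$$|\Delta a^+|\le\frac{|\Delta a|}{1+\rho|\Delta a|}+|\Delta w|,\qquad |\Delta b|\le|\Delta a|+|\Delta h|.$$
The first inequality makes $\Delta a$ input-to-state stable. The second, with one step of the Lipschitz dynamics, then gives Assumption 1. In the coordinates $(a,a+2b)$ the nominal map is nonexpansive, so $H_{\rm top}=0$.

Let the noise be i.i.d. uniform on $[-\sigma,\sigma]$, and let the process disturbance vanish. The estimator (4)–(7) has no noise floor. Every point $(0,b)$ is an equilibrium, so Theorem 3 applies to any two such points at distance at most $\sigma$. Every time-discounted RGAS estimator therefore has a floor on this benchmark, whatever its horizon and weights.

### 4.2 Example 2

Consider $x^+=\varrho x(1-x)+w$ and $y=x+v$ on $[0,1]$, with $0<\varrho\le4$. This system is exponentially detectable, since $|\Delta x_{k+1}|\le4|\Delta h_k|+|\Delta w_k|$.

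Its topological entropy vanishes exactly up to the period-doubling accumulation point $\varrho_\infty\approx3.5699$ [23]. By Corollary 1, this is exactly the range in which the floor can be removed for all initial states.

At $\varrho=3.83$ the topological entropy is positive, but Lebesgue-almost every nominal orbit approaches a cycle of period three [23]. Such orbits have $H(\boldsymbol x)=0$. The estimator has no floor on them, although every estimator has a floor on some other orbit under Gaussian noise.

### 4.3 Example 3

The time average in Corollary 1 cannot be dropped. Take the binary sequences $(z_j)$ that vanish unless $j$ is a perfect square, together with their shifts and limits. Identify each sequence with $x=\sum_{j\ge0}z_j3^{-j}$. Let $f$ be the shift, extended continuously to the real line, and let $h(x)=x$ and $\mathcal W=\{0\}$.

The shift is Lipschitz on this set, so the system is exponentially detectable. A word of length $l$ contains at most $\sqrt l+1$ ones, so $H_{\rm top}=0$.

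For $k=i^2$, changing $z_k$ changes $x_k$ by one and $x_{k-j}$ by $3^{-j}$. Under Gaussian noise, the two laws of $(y_0,\dots,y_{k-1})$ have relative entropy at most $1/(16\sigma^2)$, uniformly in $i$. With independent fair bits at the squares, the two-point testing bound gives every estimator a mean-square error bounded away from zero at all square times. By dominated convergence, $\mathbb E|x_k-\hat x_k|^2$ fails to tend to zero for some initial state.

## 5 Conclusions

For detectable systems on compact sets with vanishing process disturbance, robust stability can be combined with time-averaged convergence under persistent white sub-Gaussian noise exactly when the topological entropy is zero. An arrival cost learned by exponential averaging achieves this. Under exponential detectability, a Lipschitz output and small Gaussian noise, it also achieves the optimal order of error when the entropy is positive. Time-discounted stability can force a floor, but only an arbitrarily small one on zero-entropy systems.

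The construction establishes what is attainable, and it is not an efficient algorithm. The number of candidate segments can be exponential in the window length, and no rate is given for the time averages. The noise level must have a known upper bound, the trajectory must not depend on the measurement noise, and the upper and lower constants do not match. It remains open for which zero-entropy systems a quadratic arrival cost of fixed size, such as the one in [1], can remove the floor.

## References

[1] N. N. Deniz, M. H. Murillo, G. Sanchez, L. M. Genzelis, L. L. Giovanini, Robust stability of moving horizon estimation for nonlinear systems with bounded disturbances using adaptive arrival cost, arXiv:1906.01060, 2019.

[2] G. Sanchez, M. Murillo, L. Giovanini, Adaptive arrival cost update for improving moving horizon estimation performance, *ISA Transactions* 68, 2017.

[3] C. V. Rao, J. B. Rawlings, D. Q. Mayne, Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations, *IEEE Trans. Automat. Control* 48, 2003.

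[4] L. Ji, J. B. Rawlings, W. Hu, A. Wynn, M. Diehl, Robust stability of moving horizon estimation under bounded disturbances, *IEEE Trans. Automat. Control* 61, 2016.

[5] M. A. Müller, Nonlinear moving horizon estimation in the presence of bounded disturbances, *Automatica* 79, 2017.

[6] D. A. Allan, J. B. Rawlings, A. R. Teel, Nonlinear detectability and incremental input/output-to-state stability, *SIAM J. Control Optim.* 59, 2021.

[7] S. Knüfer, M. A. Müller, Nonlinear full information and moving horizon estimation: robust global asymptotic stability, *Automatica* 150, 2023; arXiv:2105.02764.

[8] W. Hu, Generic stability implication from full information estimation to moving-horizon estimation, arXiv:2105.10125.

[9] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, M. A. Müller, A Lyapunov function for robust stability of moving horizon estimation, *IEEE Trans. Automat. Control* 68, 2023.

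[10] J. D. Schiller, L. Grüne, M. A. Müller, Performance guarantees for optimization-based state estimation using turnpike properties, arXiv:2501.18385.

[11] H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, *Math. Systems Theory* 1, 1967.

[12] S. P. Lalley, A. B. Nobel, Denoising deterministic time series, *Dyn. Partial Differ. Equ.* 3, 2006.

[13] K. McGoff, A. B. Nobel, Empirical risk minimization and complexity of dynamical models, *Ann. Statist.* 48, 2020.

[14] C. Kawan, S. Yüksel, Metric and topological entropy bounds for optimal coding of stochastic dynamical systems, arXiv:1612.00564.

[15] T. Weissman, N. Merhav, Universal prediction of individual binary sequences in the presence of noise, *IEEE Trans. Inform. Theory* 47, 2001.

[16] T. E. Duncan, On the calculation of mutual information, *SIAM J. Appl. Math.* 19, 1970.

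[17] L. Orseau, T. Lattimore, S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, *Proc. Algorithmic Learning Theory*, 2017.

[18] T. Zhang, From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation, *Ann. Statist.* 34, 2006.

[19] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[20] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[21] A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, *Publ. Math. IHÉS* 51, 1980.

[22] G. Lorden, Procedures for reacting to a change in distribution, *Ann. Math. Statist.* 42, 1971.

[23] W. de Melo, S. van Strien, *One-Dimensional Dynamics*, Springer, 1993.
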